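# MEAN VALUE INEQUALITIES AND PARTLY EVEN FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract** An inequality of Borwein and Fitzpatrick bounds the least norm of a subgradient of a Lipschitz function on a ball by the maximum of its odd part over that ball. We find the best constant when the subgradient is sought in a compact symmetric set $D\subset\mathbb R^n$ and the odd part is known only on a compact symmetric subset $K$. For every norm and every $n\ge2$, it is a bottleneck distance, which measures the jumps needed to get from the origin out of $D$ without landing on $K$. For the shell $\rho\le\|x\|\le1$ in the unit ball it equals $1-\rho$ when $\rho>0$, although it equals $2$ when $\rho=0$. The estimate comes from a two-point duality inequality, and its sharpness from an explicit piecewise affine function.

**Key words** Mean value inequality, odd part, Clarke subdifferential, Fenchel duality, Borsuk's theorem, fixed point index.

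## 1. Introduction and Preliminaries

Building on the mean value inequality of Clarke and Ledyaev [8] and the sandwich theorem of Lewis and Ralph [10], Borwein and Fitzpatrick found that the least slope of a function is controlled by its odd part alone. If $g$ is Lipschitz on the unit ball $B$ of $\mathbb R^n$, then some $z^*\in\partial g(B)$ satisfies

$$2\|z^*\|_*\le\max_{a\in B}\,\big(g(a)-g(-a)\big)\tag{1.1}$$

([3], Corollary 3.6). We ask how much of (1.1) survives when $g(a)$ and $g(-a)$ can be compared only for $a$ in a given *test set* $K$.

If $K$ is the unit sphere, nothing need survive. Borwein, Kortezov and Wiersma [4] constructed a $C^1$ function on the disc which is even on the circle and has no critical point. On the other hand, a smooth function which is exactly even *near* the sphere has an odd gradient there, and hence has a critical point by Borsuk's theorem [5]. That argument does not apply to a function which is only uniformly close to being even, since uniform closeness gives no control of gradients. Other estimates of the least slope use the variation of $g$ itself, over the boundary [2] or over the whole body ([1], Section 6). We know of no earlier estimate in terms of the odd part on a shell.

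To state the answer, fix a norm $\|\cdot\|$ on $\mathbb R^n$, with closed unit ball $B$ and dual norm $\|\cdot\|_*$. Let $K\subset D$ be nonempty compact sets which are *symmetric*, that is, $K=-K$ and $D=-D$. The *mesh* of a finite sequence $x_0,\dots,x_m$, where $m\ge0$, is

$$\max\{2\|x_0\|,\ \|x_1-x_0\|,\ \dots,\ \|x_m-x_{m-1}\|\}.$$

Call the sequence an *escape* if none of its points lies in $K$ and $x_m\notin D$. Put

$$\beta(K,D):=\text{the infimum of the meshes of all escapes},$$

$$\sigma(g,D):=\min\{\|z^*\|_*:z^*\in\partial g(D)\}.$$

We shall prove that every $g$ which is locally Lipschitz on a neighbourhood of $D$ satisfies

$$\beta(K,D)\,\sigma(g,D)\le\max_{a\in K}\,\big(g(a)-g(-a)\big),\tag{1.2}$$

and that **for $n\ge2$ the constant $\beta(K,D)$ is best possible, for every such pair $K\subset D$ and every norm.** Since $\beta(B,B)=2$, this contains (1.1). It also shows that, for $n\ge 2$, deleting an arbitrarily small ball about the origin from the test set costs at least half of the constant.

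Section two proves a duality inequality in which a prescribed open set is avoided. Section three deduces (1.2), and section four constructs functions that come arbitrarily close to equality. In section five we show that the sphere does suffice when the subgradient may be sought anywhere in $\mathbb R^n$, give a Banach space version of the shell inequality, and compute some examples.

We say that $g$ is *Lipschitz near* $S$ if it is locally Lipschitz on an open set containing $S$. We write $\partial g$ for the Clarke subdifferential [7] and $\partial g(S)$ for the union of the sets $\partial g(x)$, $x\in S$. This union is compact when $S$ is. A point $x$ is *critical* if $0\in\partial g(x)$. The odd part of $g$ is

$$g_o(x):=\tfrac12\big(g(x)-g(-x)\big).$$

The Fenchel conjugate of $f$ is $f^*$, the indicator function of $C$ is $I_C$, and $|\cdot|$ is the Euclidean norm. Smooth means $C^\infty$, and $\deg(F,O)$ is the Brouwer degree of $F$ on $O$ at the value $0$.

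We need three tools. The first is the case $p=2$ of the mod $p$ theorem of Zabreiko and Krasnosel'skii [13] and Steinlein [12]; see also [11], Section 5.

**Lemma 1.1.** Let $T:\mathbb R^k\to\mathbb R^k$ be continuous and let $O\subset\mathbb R^k$ be bounded and open. Suppose that $T^2=T\circ T$ has no fixed point on $\partial O$, and that $T$ maps the set of fixed points of $T^2$ in $O$ into itself. Then

$$\deg(I-T^2,O)\equiv\deg(I-T,O)\pmod 2.$$

The second combines the usual pseudo-gradient construction [6] with the use of Jensen's inequality along an arc, which is taken from [3].

**Lemma 1.2.** Let $f$ be proper, convex and lower semicontinuous with bounded domain. Let $g$ be Lipschitz near a nonempty compact set $N$, and let $\mu<\min\{f^*(z^*):z^*\in\partial g(N)\}$. Then there is a smooth field $v:\mathbb R^n\to\operatorname{dom}(f)$, constant outside a compact set, whose flow $\varphi$ satisfies

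$$g(\varphi_s x)-g(x)\ge s\,f\Big(\frac{\varphi_s x-x}{s}\Big)+s\mu\tag{1.3}$$

whenever $s>0$ and $\varphi_r x\in N$ for $0\le r\le s$.

**Proof.** The function $f^*$ is finite everywhere. So for $z\in N$, Fenchel duality gives

$$\mu<\min_{z^*\in\partial g(z)}f^*(z^*)=\max_{e}\Big(\min_{z^*\in\partial g(z)}\langle e,z^*\rangle-f(e)\Big).$$

Let $e_z$ be a maximiser. By upper semicontinuity of $\partial g$, the inequality $\langle e_z,z^*\rangle>f(e_z)+\mu$ holds for all subgradients $z^*$ at points of some open ball about $z$.

Cover $N$ by finitely many such balls, assign any vector of $\operatorname{dom}(f)$ to the complement of $N$, and combine these vectors by a smooth partition of unity. Since $f$ is convex, the resulting field satisfies

$$\langle v(z),z^*\rangle\ge f(v(z))+\mu\qquad(z\in N,\ z^*\in\partial g(z)).$$

By the chain rule, the Lipschitz function $r\mapsto g(\varphi_r x)$ has derivative at least $f(v(\varphi_r x))+\mu$ almost everywhere on $[0,s]$. Integration and Jensen's inequality give (1.3). QED

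**Lemma 1.3.** (Compare [3], Proposition 1.2.) Let $h$ be locally Lipschitz on $\mathbb R^n$ with no critical point in a compact set $S$. Let $h_\epsilon$ be its convolution with a smooth even probability density supported in $\{|x|\le\epsilon\}$. For all small $\epsilon$, the function $h_\epsilon$ has no critical point in $S$.

**Proof.** By separation and upper semicontinuity, each point of $S$ is the centre of a ball on which $\langle e,\nabla h\rangle\ge1$ almost everywhere, for some fixed vector $e$. For small $\epsilon$ this inequality passes to $h_\epsilon$ on the concentric ball of half the radius. Finitely many of the smaller balls cover $S$. QED

## 2. Two Arcs

The proof of (1.1) in [3] produces one ascending arc, from a point $x$ to $-x$, and gives no control over the position of $x$ in the ball. We use two ascending arcs, from $x$ to $-y$ and from $y$ to $-x$. Their total duration is fixed, but its division between them is free. This extra parameter lets us keep both $x$ and $y$ out of a prescribed set.

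**Theorem 2.1.** Let $C\subset\mathbb R^n$ be compact, convex and symmetric, and let $f$ be proper, convex and lower semicontinuous with $\operatorname{dom}(f)\subset C$. Let $A$ be bounded, open and symmetric, and put $N:=C\cup(\overline A+2C)$. If $g$ is Lipschitz near $N$, then there are $a,b\in N\setminus A$ and $z^*\in\partial g(N)$ such that

$$\frac{g_o(a)+g_o(b)}2-f\Big(\frac{a+b}2\Big)\ge f^*(z^*).\tag{2.1}$$

**Proof.** Write $\Phi(a,b)$ for the left side of (2.1). The set $N\setminus A$ is compact. It is nonempty, since it contains $C$ if $A$ is empty and $\partial A$ otherwise. Also $\Phi$ is upper semicontinuous. Hence, if the theorem fails, there is a real $\mu$ with

$$\Phi(a,b)<\mu<f^*(z^*)\qquad\text{for all }a,b\in N\setminus A,\ z^*\in\partial g(N).\tag{2.2}$$

Take $v$ and $\varphi$ from Lemma 1.2, and define a continuous map of $\mathbb R^n\times\mathbb R$ by

$$T(x,\tau):=(-\varphi_{2+\tau}\,x,\ -\tau).$$

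*Fixed points of $T$.* These are the points $(x,0)$ with $\varphi_2x=-x$. For such a point and $0\le r\le2$,

$$\varphi_r x=\frac12\Big(\int_0^r v(\varphi_\theta x)\,d\theta-\int_r^2 v(\varphi_\theta x)\,d\theta\Big)\in C.\tag{2.3}$$

So (1.3) applies and gives $g(-x)-g(x)\ge2f(-x)+2\mu$, that is, $\Phi(-x,-x)\ge\mu$. By (2.2), $x\in A$.

*Fixed points of $T^2$.* Let $T^2(x,\tau)=(x,\tau)$ with $|\tau|\le2$. Put $s:=2+\tau$, $t:=2-\tau$ and $y:=-\varphi_s x$. Then

$$\varphi_s x=-y,\qquad\varphi_t y=-x,\qquad s+t=4.$$

We claim that

$$\text{if }\{x,y\}\text{ meets }\overline A,\text{ then }|\tau|<2\text{ and }\{x,y\}\text{ meets }A.\tag{2.4}$$

Follow the arc $\varphi_r x$, $0\le r\le s$, and then the reflected arc $-\varphi_r y$, $0\le r\le t$. This is a closed curve of duration $4$ with velocity in $C$. Going round it the shorter way, we see that any two of its points differ by an element of $2C$. The curve passes through $x$ and $-y$, one of which is in $\overline A$. So it lies in $N$, and by symmetry so does the arc $\varphi_r y$, $0\le r\le t$.

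If $st=0$, then $y=-x$ and one of the two arcs is closed, with duration $4$. By (1.3), $0\ge f(0)+\mu$. Then $\Phi(a,-a)\ge\mu$ for every $a\in N\setminus A$, contrary to (2.2). Thus $|\tau|<2$.

Now apply (1.3) to both arcs and use the convexity of $f$:

$$
\begin{aligned}
g(-y)-g(x)+g(-x)-g(y)&\ge s\,f\Big(-\frac{x+y}s\Big)+t\,f\Big(-\frac{x+y}t\Big)+4\mu\\
&\ge4f\Big(-\frac{x+y}2\Big)+4\mu .
\end{aligned}
$$

This says that $\Phi(-x,-y)\ge\mu$. By (2.2), $x$ or $y$ lies in $A$, which proves (2.4).

*The degrees.* Consider the bounded open set

$$O:=\{(x,\tau):|\tau|<2,\ \text{and }x\in A\text{ or }\varphi_{2+\tau}\,x\in A\}.$$

By (2.4), every fixed point of $T^2$ in $\overline O$ lies in $O$. On these fixed points $T$ exchanges $(x,\tau)$ with $(y,-\tau)$, so it maps the set of them into itself. Thus Lemma 1.1 applies.

The last coordinate of $I-T^2$ vanishes identically. The image of a map of nonzero degree contains a neighbourhood of $0$, so $\deg(I-T^2,O)=0$.

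On the other hand,

$$(I-T)(x,\tau)=2(x,\tau)+\Big(\int_0^{2+\tau}v(\varphi_\theta x)\,d\theta,\ 0\Big).$$

On a large cylinder $\{\|x\|<R,\ |\tau|<2\}$ containing $O$, the linear homotopy from this map to $2I$ has no zero on the boundary. All fixed points of $T$ lie in $O$, so excision gives $\deg(I-T,O)=1$. This contradicts Lemma 1.1. QED

**Remark.** When $A$ is empty, a fixed point of $T$ already gives (2.1), with $a=b$. That case is Corollary 3.3 of [3].

## 3. Test Sets

We now take for $A$ the set of points that can be reached by short jumps.

**Theorem 3.1.** Let $K\subset D$ be nonempty compact symmetric subsets of $\mathbb R^n$, and let $g$ be Lipschitz near $D$. Then

$$\beta(K,D)\,\sigma(g,D)\le\max_{a\in K}\,\big(g(a)-g(-a)\big).$$

**Proof.** The right side is nonnegative, so we may assume that $L:=\beta(K,D)>0$. Let $A$ be the set of last points of all finite sequences in $\mathbb R^n\setminus K$ with mesh less than $L$. It is open and symmetric, and $A\subset D$ by the definition of $\beta$. Put $C:=\frac L2B$ and $N:=C\cup(\overline A+LB)$.

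We claim that $N\subset K\cup A$. Let $x\in N\setminus K$. Arbitrarily near $x$ there are points $x'$ with $2\|x'\|<L$ or $\operatorname{dist}(x',A)<L$. Choose one with $x'\notin K$ and $\|x-x'\|<L$. Then $x'\in A$, and therefore $x\in A$.

It follows that $N\subset D$ and $N\setminus A\subset K$. Apply Theorem 2.1 with $f:=I_C$, for which $f^*=\frac L2\|\cdot\|_*$. We obtain $a,b\in K$ and $z^*\in\partial g(D)$ with $g_o(a)+g_o(b)\ge L\|z^*\|_*$. QED

In particular, Borsuk's theorem for gradients is stable under uniform perturbation of the function, with a constant independent of the dimension.

**Corollary 3.2.** (Collars) Let $\delta>0$, and let $\Omega\subset\mathbb R^n$ be a bounded open symmetric set containing $\frac\delta2B$. If $g$ is Lipschitz near $\overline\Omega$, then

$$\delta\,\sigma(g,\overline\Omega)\le\max\{g(a)-g(-a):a\in\overline\Omega,\ \operatorname{dist}(a,\partial\Omega)\le\delta\}.$$

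**Proof.** Let $K$ be the collar appearing on the right and let $D:=\overline\Omega$. In any escape, let $x_i$ be the first point outside $D$. If $i=0$, then $2\|x_0\|>\delta$. Otherwise $x_{i-1}\in D\setminus K$ and the segment from $x_{i-1}$ to $x_i$ meets $\partial\Omega$, so $\|x_i-x_{i-1}\|>\delta$. Thus $\beta(K,D)\ge\delta$. QED

**Corollary 3.3.** (Shells) If $0<\rho<1$ and $g$ is Lipschitz near $B$, then some $z^*\in\partial g(B)$ satisfies

$$(1-\rho)\|z^*\|_*\le\max_{\rho\le\|a\|\le1}\big(g(a)-g(-a)\big).$$

## 4. Nearly Extremal Functions

**Theorem 4.1.** Let $n\ge2$, let $K\subset D$ be nonempty compact symmetric subsets of $\mathbb R^n$, and let $L>\beta(K,D)$. Then there is a smooth $g:\mathbb R^n\to\mathbb R$ such that

$$\|\nabla g\|_*\ge1\ \text{ on }D,\qquad |g(a)-g(-a)|<L\ \text{ for all }a\in K.$$

Hence the constant in Theorem 3.1 is best possible for $n\ge2$.

The graph of $g$ will have a steep valley along an escape and its reflection. The floor of the valley climbs at unit rate during each jump. At each landing point it is replaced by a lower floor, without creating a critical point.

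Our first lemma supplies the replacement. It exhibits the phenomenon discovered in [4], in a form that can be repeated along a line.

**Notation.** In the next two lemmas, points of $\mathbb R^n$ are written $(t,z)$, with $z=(y,y')\in\mathbb R\times\mathbb R^{n-2}$. The variable $y'$ is absent when $n=2$. We put $q(t,z):=|y|+|y'|^2$.

**Lemma 4.2.** Let $n\ge2$. There are a cylinder $Q=[-1,1]\times\{|z|\le R\}$ and a locally Lipschitz $H:\mathbb R^n\to\mathbb R$ with the following properties.

(a) $H_o=0$ outside $Q$.

(b) $H=q$ outside a compact subset of $\{|t|<2\}$, and also near each point $(t,0)$ with $|t|>1$.

(c) In some neighbourhood of $Q$, all critical points of $H$ lie in $\{z=0,\ |t|\ge1\}$.

(d) Near $(1,0)$ and $(-1,0)$, the function $H$ is nondecreasing in $t$.

**Proof.** We begin in the $(t,y)$-plane. Put

$$E:=4-|y+3t|,\qquad V_1:=\max\{y,\ 3t+3-y\},\qquad V_2:=\max\{y,\ y-2t,\ 3t-3-y\},$$

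and define

$$G:=\begin{cases}\min\{E,V_1,V_2\}&\text{if }|t|\le1,\\ \min\{E,|y|\}&\text{if }|t|\ge1.\end{cases}$$

At $t=-1$ we have $V_1=|y|$ and $V_2\ge y+2>E$. At $t=1$ we have $V_2=|y|\le V_1$. So the two formulae agree where both apply, and $G$ is continuous and piecewise affine. It is even for $|t|\ge1$, and it equals the even function $E$ when $|t|\le1$ and $|y|$ is large. Hence $G_o$ has compact support in $[-1,1]\times\mathbb R$.

The affine pieces of $G$ are among

$$\ell_1=4+3t+y,\qquad\ell_2=y,\qquad\ell_3=y-2t,$$

$$\ell_4=3t+3-y,\qquad\ell_5=3t-3-y,\qquad\ell_6=-y,\qquad\ell_7=4-3t-y.$$

Call $\ell_i$ *active* at $p$ if $p$ is in the closure of an open set on which $G=\ell_i$. The set $\partial G(p)$ is the convex hull of the gradients of the active pieces. So $p$ is not critical if all active pieces strictly increase in one direction. We have the following restrictions.

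- $\ell_3$ can be active only for $-\frac45\le t\le0$, since this requires $\ell_2\le\ell_3\le\ell_1$.
- $\ell_4$ can be active only for $-1\le t\le0$, since $V_2\le V_1$ when $t\ge0$.
- $\ell_5$ can be active only for $|t|\le1$, and $\ell_6$ only for $|t|\ge1$.

Let $p=(t,y)$ with $|t|<\frac43$. There are three cases.

*Case 1: $\ell_7$ is active.* The pieces $\ell_4,\ell_5,\ell_6$ agree with $\ell_7$ only at $t=\frac16,\frac76,\frac43$ respectively, so none of them is active. The piece $\ell_1$ agrees with $\ell_7$ only on the line $y=-3t$, where both equal $4$. On that line we have $V_1\le3$ for $-1\le t\le0$, $V_2\le3$ for $0\le t\le1$, and $|y|<4$ for $1\le|t|<\frac43$. So $G<4$ there, and $\ell_1$ is not active either. The remaining pieces $\ell_2,\ell_3,\ell_7$ have derivatives $1,3,2$ in the direction $(-1,1)$.

*Case 2: $\ell_6$ is active and $\ell_7$ is not.* Then $|t|\ge1$, so $\ell_3$ is not active. If $y\ne0$, neither is $\ell_2$. The remaining pieces $\ell_1,\ell_4,\ell_5,\ell_6$ have derivatives $2,4,4,1$ in the direction $(1,-1)$.

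*Case 3: neither $\ell_6$ nor $\ell_7$ is active.* The pieces $\ell_1,\dots,\ell_5$ have derivatives $11,5,1,1,1$ in the direction $(2,5)$.

Thus the only possible critical points in the strip $|t|<\frac43$ are the points $(t,0)$ with $1\le|t|<\frac43$. At these points $G=0<E$, so $\ell_1$ and $\ell_7$ are inactive, as is $\ell_3$. Hence $G$ is nondecreasing in $t$ nearby, and $G=|y|$ nearby if $|t|>1$.

To pass to $\mathbb R^n$, choose a smooth compactly supported $\chi:[0,\infty)\to[0,1]$, equal to $1$ near $0$, with $|\chi'|\max|G_o|<1$. Set

$$H_0(t,y,y'):=G(t,y)-\big(1-\chi(|y'|^2)\big)G_o(t,y)+|y'|^2.$$

Its odd part is $\chi(|y'|^2)G_o(t,y)$, which vanishes outside $Q$ if $R$ is large. Its partial gradient in $y'$ is the continuous function $2(1+\chi'G_o)y'$, so it has no critical point with $y'\ne0$. Near $y'=0$ it equals $G+|y'|^2$.

Finally, let $\lambda$ be a smooth even function, equal to $1$ near $Q$, with compact support in $\{|t|<\frac43\}$. Then $H:=q+\lambda(H_0-q)$ has properties (a)–(d). QED

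**Lemma 4.3.** Let $n\ge2$, $0<t_0<\dots<t_m$ and $r>0$, and put $P:=\{\pm t_i:i<m\}$. There are a smooth $h:\mathbb R^n\to\mathbb R$ and a compact contractible symmetric set $X$, with $0\in X\subset\{|t|<t_m+r,\ |z|<r\}$, that have the following properties.

(a) The support of $h_o$ lies in $\operatorname{int}X$, within Euclidean distance $r$ of $P\times\{0\}$.

(b) No critical point of $h$ lies on $\partial X$ or in $X\cap\{t\in P\}$.

(c) $\partial h/\partial t\ge0$ near each critical point $(t,z)\in X$ with $|t|\le t_m-r$.

**Proof.** For $c\in P$ and $\eta>0$, put $S_c(t,y,y'):=(c+\eta t,\ \eta y,\ \sqrt\eta\,y')$, so that $q\circ S_c=\eta q$. Take $\eta$ so small that the intervals $[c-2\eta,c+2\eta]$ are disjoint and lie in $(-t_m,t_m)$, and each $S_c(Q)$ lies within distance $r/2$ of $(c,0)$. Define

$$h^0:=q+\big(\max\{|t|-t_m,0\}\big)^2+\eta\sum_{c\in P}(H-q)\circ S_c^{-1}.$$

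For $|t-c|<2\eta$ this equals $\eta H\circ S_c^{-1}$. Since $S_{-c}(-p)=-S_c(p)$, the odd part of $h^0$ vanishes outside the cylinders $S_c(Q)$. Let

$$\Sigma:=\{(t,0):|t|\le t_m,\ |t-c|\ge\eta\text{ for all }c\in P\},$$

$$X:=\big([-t_m-\kappa,t_m+\kappa]\times\{|z|\le\kappa\}\big)\cup\bigcup_{c\in P}S_c\big((1+\kappa)Q\big),$$

where $0<\kappa<\min\{r,1\}$. The set $X$ is symmetric and deformation retracts onto a segment.

By Lemma 4.2(b) and (c), if $\kappa$ is small then all critical points of $h^0$ in $X$ lie in $\Sigma$. By Lemma 4.2(b) and (d), $h^0$ is nondecreasing in $t$ near each point of $\Sigma$ with $|t|<t_m$.

Choose an open neighbourhood $W$ of $\Sigma$ whose closure lies in $\operatorname{int}X$ and misses $\{t\in P\}$. Take it so small that $h^0$ is nondecreasing in $t$ near each point of $\overline W\cap\{|t|\le t_m-r\}$. Let $h$ be the mollification $h^0_\epsilon$ of Lemma 1.3. For small $\epsilon$ it has no critical point in $X\setminus W$, and (b) and (c) follow. The kernel is even, so $h_o$ is the mollification of the odd part of $h^0$. This gives (a) for small $\epsilon$. QED

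Next we turn an escape into an embedded arc. This needs some care in the plane, where crossings cannot be removed by a small perturbation.

**Lemma 4.4.** Under the hypotheses of Theorem 4.1, there are numbers $0<t_0<\dots<t_m<t_*$ and a smooth odd embedding $\gamma:[-t_*,t_*]\to\mathbb R^n$ such that $\|\gamma'\|<1$ and

$$2t_0<L,\qquad t_i-t_{i-1}<L\ \ (1\le i\le m),\qquad\gamma(t_i)\notin K\ \ (0\le i\le m),\qquad\gamma(t_m)\notin D.$$

**Proof.** Take an escape of mesh less than $L$, and let $F$ consist of its points and their negatives. After a small perturbation we may assume that these points are all distinct, that no three of them are collinear, and that none is equidistant from two others. Indeed, since $n\ge2$, each coincidence to be avoided is a closed nowhere dense condition on the sequence.

Among the escapes in $F$ with mesh less than $L$ and consecutive points distinct, choose one, $x_0,\dots,x_m$, that minimises

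$$\sum_{i=0}^m\|x_i-x_{i-1}\|,\qquad\text{where }x_{-1}:=0.$$

Then $x_j\ne\pm x_i$ for $i<j$. Otherwise we could delete $x_{i+1},\dots,x_j$, changing the signs of all later points if necessary.

We claim that the polygon with successive vertices $-x_m,\dots,-x_0,x_0,\dots,x_m$ is simple. If not, two edges without a common vertex meet. An edge other than the middle one cannot meet its own negative, since the two are parallel and not collinear. So, by symmetry, there are $0\le i<j$ such that

$$[a,b]:=[x_{i-1},x_i]\quad\text{meets}\quad[c,d]:=\pm[x_{j-1},x_j],$$

where $b,c,d$ are distinct points of $F$. The triangle inequality at the meeting point gives

$$\|a-c\|+\|b-d\|\le\|a-b\|+\|c-d\|.$$

Since $\|b-d\|\ne\|c-d\|$, either $\|b-d\|<\|c-d\|$ or $\|a-c\|<\|a-b\|$. In the first case, jump from $b$ directly to $d$. In the second, jump from $a$ directly to $c$, or start at $c$ if $i=0$. Continuing along the rest of the escape, with the sign that occurs in $[c,d]$, gives a shorter escape of mesh less than $L$. This contradiction proves the claim.

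Prolong the polygon slightly at both ends and round its corners, doing both symmetrically and in very small neighbourhoods of the vertices. Give the resulting arc a smooth odd parametrisation with speed less than $1$ and close to $1$. Let $t_i$ be the parameter of a point of the arc close to $x_i$. The required inequalities are strict and $K$, $D$ are closed, so all the conditions hold. QED

**Proof of Theorem 4.1.** Take $\gamma$ and the $t_i$ from Lemma 4.4. Let $\nu_1(t),\dots,\nu_{n-1}(t)$ be a Euclidean orthonormal frame normal to $\gamma$, obtained by parallel transport in the normal bundle from $t=0$. Since $\gamma'$ is even, so is each $\nu_j$. Hence

$$\Psi(t,z):=\gamma(t)+\sum_j z_j\nu_j(t)$$

is odd. For small $r>0$, it maps the tube $\{|t|<t_m+r,\ |z|<r\}$ diffeomorphically onto an open set, and on this tube:

- $\|\partial\Psi/\partial t\|\le1$;
- points within distance $r$ of some $(\pm t_i,0)$ are mapped outside $K$;
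- points with $|t|>t_m-r$ are mapped outside $D$.

Take $h$ and $X$ from Lemma 4.3 and put $Y:=\Psi(X)$.

*The valley.* Using an even cut-off function, extend $h\circ\Psi^{-1}$ from a neighbourhood of $Y$ to a smooth function $u$ on $\mathbb R^n$ that equals $|x|^2$ for large $|x|$. By Lemma 4.3(a), the odd part of $u$ is supported in $(\operatorname{int}Y)\setminus K$. By Lemma 4.3(b), the critical points of $u$ outside $Y$ form a compact subset of $\mathbb R^n\setminus Y$.

We move these critical points out of $D$ by a standard argument of differential topology (see [9] for the tools). The set $Y$ is compact and contractible and $n\ge2$, so $\mathbb R^n\setminus Y$ is connected, by Alexander duality. As $0\in Y$, the quotient

$$M:=(\mathbb R^n\setminus Y)/(x\sim-x)$$

is a connected smooth $n$-manifold, and $u$ descends to it. By the density of Morse functions, a small perturbation with compact support in $M$ leaves $u$ with only finitely many critical points in $M$.

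In a connected manifold of dimension at least two, a compactly supported isotopy can carry any finite set into any nonempty open set. So we can carry these critical points outside the image of $D\setminus Y$ in $M$. Lifting the isotopy gives an odd diffeomorphism $\Theta$ of $\mathbb R^n$ which is the identity near $Y$. Replace $u$ by $u\circ\Theta^{-1}$. Now $u_o=0$ on $K$, the function $u$ is unchanged near $Y$, and the compact set $Z$ of critical points of $u$ in $D$ lies in $Y$.

*The floor.* The set of $t$-coordinates of points of $\Psi^{-1}(Z)$ is compact, lies in $\{|t|\le t_m-r\}$, and contains no $\pm t_i$. Consider the odd sawtooth function which equals $t$ on $(-t_0,t_0)$, equals $t-\frac12(t_{i-1}+t_i)$ on $(t_{i-1},t_i)$, and vanishes for $|t|>t_m$. The supremum of its absolute value is less than $L/2$. Smoothing its jumps gives an odd smooth function $\omega$, with $|\omega|<L/2$, such that $\omega'=1$ near the $t$-coordinates of $\Psi^{-1}(Z)$.

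Another even cut-off gives an odd smooth function $w$ on $\mathbb R^n$ with $|w|<L/2$ and $w(\Psi(t,z))=\omega(t)$ near $X$. For $\Lambda>0$ put

$$g:=\Lambda u+w.$$

By Lemma 4.3(c), there is an open neighbourhood $U$ of $Z$, independent of $\Lambda$, on which

$$\|\nabla g\|_*\ge\Big\langle\frac{\partial\Psi}{\partial t},\nabla g\Big\rangle=\Lambda\frac{\partial h}{\partial t}+\omega'\ge1.$$

On the compact set $D\setminus U$ the gradient of $u$ does not vanish, so $\|\nabla g\|_*\ge1$ there too when $\Lambda$ is large. Finally, for $a\in K$ we have $|g(a)-g(-a)|=2|w(a)|<L$. QED

**Corollary 4.5.** For $n\ge2$, every norm and every $0<\rho<1$, the constant $1-\rho$ in Corollary 3.3 is best possible.

**Proof.** Walk along a ray in small steps from the origin almost to radius $\rho$, and then jump to just beyond radius $1$. This gives escapes of mesh arbitrarily close to $1-\rho$. QED

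We can also say which test sets support any inequality at all.

**Corollary 4.6.** Let $n\ge2$, and let $K\subset D$ be nonempty compact symmetric subsets of $\mathbb R^n$. Inequality (1.2) holds for all $g$ Lipschitz near $D$, with some positive constant in place of $\beta(K,D)$, if and only if every connected set containing $0$ and a point outside $\operatorname{int}D$ meets $\operatorname{int}K$.

**Proof.** By Theorems 3.1 and 4.1, we must decide when $\beta(K,D)=0$. If a connected set of the kind described misses $\operatorname{int}K$, it contains sequences of arbitrarily small mesh from $0$ to a point outside $\operatorname{int}D$. Small perturbations turn these into escapes.

Conversely, take escapes with mesh tending to zero, each stopped at its first point outside $D$. A subsequence of these finite sets converges in the Hausdorff metric. The limit is connected, misses $\operatorname{int}K$, and contains $0$ and a point outside $\operatorname{int}D$. QED

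**Remark.** The restriction $n\ge2$ is needed. For $D=[-1,1]$ and $K=\{-1,1\}$ in $\mathbb R$ we have $\beta(K,D)=0$, but the classical mean value theorem gives the constant $2$.

## 5. Extensions and Examples

For $n\ge2$, Theorem 4.1 shows that the unit sphere has constant $0$ as a test set in every ball $RB$ with $R\ge1$, however large. In the whole space it has the full constant $2$.

**Theorem 5.1.** Let $R\ge1$ and let $g$ be Lipschitz near $RB\subset\mathbb R^n$. Then

$$\sigma(g,RB)\le\max\Big\{\max_{\|a\|=1}g_o(a),\ \frac1R\max_{a\in B}g_o(a)\Big\}.$$

Consequently, if $g$ is locally Lipschitz on all of $\mathbb R^n$, then

$$2\inf\{\|z^*\|_*:z^*\in\partial g(\mathbb R^n)\}\le\max_{\|a\|=1}\big(g(a)-g(-a)\big).$$

Linear functions give equality.

**Proof.** If the first inequality fails, choose $\mu>0$ strictly between its two sides. Apply Lemma 1.2 with $f:=I_B$ and $N:=RB$.

Suppose that $\varphi_s x=-x$ with $0\le s\le2R$. As in (2.3), the arc from $x$ to $-x$ lies in $\frac s2B\subset N$. Hence $\|x\|\le s/2$ and $g_o(-x)\ge s\mu/2$. By the choice of $\mu$, this is impossible if $\|x\|=1$. It is also impossible if $x\in B$ and $s=2R$.

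Thus $x\mapsto x+\varphi_s x$, $0\le s\le2R$, is a homotopy with no zero on the unit sphere, from $2I$ to a map with no zero in $B$. This contradicts the homotopy invariance of degree. The second inequality follows on letting $R\to\infty$. QED

The constant in Corollary 3.3 does not depend on the dimension, so the limiting procedure of [3], Section 5, can be applied to it.

**Theorem 5.2.** Let $B$ be the closed unit ball of a nonzero Banach space, let $g$ satisfy a Lipschitz condition on a neighbourhood of $B$, and let $0<\rho<1$. Then some $z^*$ in the weak\* closure of $\partial g(B)$ satisfies

$$(1-\rho)\|z^*\|_*\le\sup_{\rho\le\|a\|\le1}\big(g(a)-g(-a)\big).$$

**Proof.** Call the right side $s$, and let $F$ be a nonzero finite dimensional subspace. By the chain rule, every subgradient of $g|_F$ is the restriction of a subgradient of $g$. So Corollary 3.3 gives $z_F^*\in\partial g(B)$ with $(1-\rho)|\langle x,z_F^*\rangle|\le s\|x\|$ for all $x\in F$. The net $(z_F^*)$, directed by inclusion, is bounded. Any of its weak\* cluster points has the required property. QED

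**Example 5.3.** (Radial test sets) Let $J\subset[0,1]$ be closed and nonempty, and put $K:=\{x\in\mathbb R^n:\|x\|\in J\}$. Then $\beta(K,B)$ is the length of the longest interval contained in $J\cup(-J)$. Indeed, an escape must jump over, or start beyond, each shell or central ball contained in $K$, and a walk along a ray gives the reverse inequality.

If $J$ is a Cantor set of measure close to $1$, then $K$ fills nearly the whole volume of the ball, yet for $n\ge2$ it supports no inequality. Even so, a $C^1$ function which is *exactly* even on this $K$ has a critical point in $B$. Its gradient is odd on each sphere of radius in $J\setminus\{0\}$, so Borsuk's theorem applies.

**Example 5.4.** (Small holes) Let $n\ge2$ and $\|p\|<1$. Remove from $B$ the open balls of radius $\epsilon$ about $p$ and $-p$, and use the rest as the test set. As $\epsilon\downarrow0$, the best constant tends to

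$$\max\{2\|p\|,\ 1-\|p\|\}.$$

So a pair of tiny holes does most damage at one third of the radius, where it lowers the constant from $2$ to $\frac23$.

**Open Problems.**

(i) What is the best constant for a general compact symmetric test set when the subgradient may be sought anywhere in $\mathbb R^n$? Theorem 5.1 settles the case of a sphere.

(ii) The functions of Theorem 4.1 may have very large Lipschitz constants. How does the best constant for a shell depend on a prescribed bound for $\operatorname{Lip}(g)/\sigma(g,B)$?
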